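# Strategy-Proof Real-time Storage Dispatch with Standing Bids under Arbitrary Forecast Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truthful bidding in a real-time market with storage is studied without a price-taking assumption and without a model of forecast errors. The market has one bus, a non-strategic flexible supply with bounded marginal cost, and convex storage and generator models. Bids are bounded, linear or convex quadratic, and stand for $n$ days. We construct a dispatch and settlement under which no participant that must follow its dispatch gains by misstating its costs or its power, ramp, or state-of-charge limits. This holds exactly, on every path of demands and forecasts. On every path, the cost per day exceeds that of rolling-window dispatch, run on bids rounded to a fine grid, by $O((\ln n/n)^{1/3})$. The excess is $O((\ln n/n)^{1/2})$ if that dispatch returns to rest every day. Conversely, there is a one-generator market with correct probabilistic forecasts in which every such mechanism loses $\Omega(1/(\sqrt n\ln n))$ per day. Our mechanism recovers bid costs on every path, but it is neither computationally efficient nor exactly revenue adequate.

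**Index Terms.** Energy storage, rolling-window dispatch, incentive compatibility, market power, calibration, temporal locational marginal pricing.

## I. Introduction

We study whether a real-time electricity market can make storage bid truthfully when its forecasts are wrong. An operator that manages the state of charge (SOC) of an electric storage resource (ESR) relies on the costs and limits that the ESR reports. It acts on those reports before demand is known, so the ESR may be able to exploit forecast errors as well as market power.

Chen and Tong [1] examined this question for scenario-based rolling-window dispatch. They showed that uniform prices generally need lost opportunity cost (LOC) uplifts, and that these uplifts can be manipulated. They also showed that temporal locational marginal pricing (TLMP) needs no uplift. Their Theorem 3 states that, under TLMP, a price taker does best by reporting its true costs and limits, whatever the demands and forecasts turn out to be.

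That theorem holds the ESR's *own* TLMP fixed as its bid varies. But when an ESR operates strictly within its power limits, its TLMP equals its own marginal bid. Even an ESR with no influence on the locational marginal price (LMP) can therefore raise its payment (Sec. IV-A).

The open question is whether the conclusion of that theorem can be obtained without its assumption. Changing the settlement is not enough (Sec. IV-B). The dispatch must change, and we ask what that change costs.

### A. Summary of results and contributions

Our results concern the convex single-bus model of Sec. II. It has a non-strategic flexible supply and bounded linear or convex quadratic bids. Bids may vary with the time of day, and they stand for $n$ days.

First, we remove the price-taking assumption (Theorem 1). Truthful bidding of all costs and limits is exactly optimal on every path, among all bids whose dispatch the ESR can follow. This covers an ESR that has market power or knows the future. On every path, the mechanism also matches the cost of each feasible member of any given finite family of dispatch policies, up to a term that vanishes per day. The family may consist of rolling-window dispatches or of multistage stochastic optima (Corollary 1).

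Second, the settlement recovers bid costs on every path. Up to the same vanishing term, it pays no ESR more than the cost of replacing its output with flexible supply.

Third, we prove a lower bound (Theorem 2). Against policies that return to rest daily, the least achievable worst-case loss per day is $n^{-1/2}$, up to logarithmic factors. For unrestricted policies our upper bound is of order $n^{-1/3}$, and we do not close that gap. If costs may be bid separately for each day, the worst-case loss per day does not vanish.

The mechanism combines two ideas. It buys mixtures of dispatch policies in a forward auction, using forecasts that are calibrated for all possible bids at once and hence depend on none of them. It then settles the remaining forecast error *in energy rather than money*. Each ESR's real cost is then the cost of exactly what it sold forward, plus a term that its bid cannot affect.

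### B. Related work

TLMP was introduced in [2] and extended to storage in [3], [1]. Recent work reduces or removes bid-cost recovery payments with uniform prices [4]–[6]. The truthful-bidding results in [1]–[4] assume price takers, and [4] leaves open strategies that exploit the distribution of forecast errors.

Vickrey–Clarke–Groves (VCG) payments [7] handle market power and have been studied for energy markets [8]. They generally require exact optimization over a range that does not depend on the bids [9], which real-time dispatch does not provide. Dynamic versions [10], [11] give incentives in expectation under a shared stochastic model. Penta [12] connects ex post incentives with robustness to beliefs. The closest precedent for our question is the cost of truthfulness for every click realization in bandit auctions [13], [14]. There, each bidder reports one number and has no physical state.

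Several of our tools are known. Lemma 2 uses defensive forecasting [15], [16], with forecasts unbiased on the choices of many decision makers as in [17]. Calibration has been used in prior-free mechanism design for learning agents [18]. Linking many decisions through quotas is due to [19], and repayment in energy is an established practice for inadvertent interchange. The lower bound starts from Rochet's integrability condition [20]. To our knowledge, exact pathwise truthfulness at vanishing loss under arbitrary forecasts, and its rate, are new.

## II. Real-time Dispatch with Standing Bids

### A. ESR model

There are $N$ ESRs and $n$ days of $H$ intervals. In interval $t$, ESR $i$ has charging and discharging powers $g_{it}=(g^{\rm C}_{it},g^{\rm D}_{it})\ge0$, with $g_{i0}=0$. Its injection is $x_{it}=g^{\rm D}_{it}-g^{\rm C}_{it}$. Its SOC, measured from the initial level, is

$$s_{it}=s_{i(t-1)}+\xi_i^{\rm C}g^{\rm C}_{it}-g^{\rm D}_{it}/\xi_i^{\rm D},\qquad s_{i0}=0.$$

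The efficiencies lie in $(0,1]$ and are public.

The vector $\kappa_i$ lists up to eight limits: two on power, four on ramping, and upper bounds on $s_{it}$ and $-s_{it}$. Each lies in a known range $[\underline\kappa,\bar\kappa]$ with $\underline\kappa>0$. Following [1], an aggregator is an ESR without SOC limits, and a generator also has no charging variable. As in [1], the constraint $g^{\rm C}_{it}g^{\rm D}_{it}=0$ is relaxed. Our dispatch makes use of this relaxation.

The *usage* $z_i$ of a schedule has two parts. For each time of day and each direction, the linear part is the sum of the powers over all days, and the quadratic part is the sum of their squares.

The cost of ESR $i$ is $c_i\cdot z_i$. Linear coefficients lie in $[-\Lambda,\Lambda]$, with negative values representing a benefit. Quadratic coefficients lie in $[0,\Lambda]$. Each ESR bids $\theta_i=(c_i,\kappa_i)$ once, before the first day.

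### B. Demand, forecasts, and flexible supply

Net demand $d_t$ is inelastic. A non-strategic flexible supply covers the residual $r_t=d_t-\sum_ix_{it}$ at cost $C_t(r_t)$, where $C_t:\mathbb R\to\mathbb R$ is convex and $\Lambda$-Lipschitz. It may include curtailment and load shedding at the price cap. The *system cost* is

$$\sum_i c_i\cdot z_i+\sum_tC_t(r_t).$$

In interval $t$ the operator learns $d_t$, $C_t$, and a forecast of any form. The sequence of these observations is the *path*. It is arbitrary, except that bids do not affect it.

Constants in $O(\cdot)$ depend only on $N,H,\Lambda,\underline\kappa,\bar\kappa$, and the efficiencies.

### C. Rolling-window dispatch and reference policies

A *policy* sets each interval's dispatch from the path observed so far. Fix $J$ *reference policies* $g^1,\dots,g^J$ before bids are submitted. Policy $j$ obeys some limits $\kappa^j$, in the known range, on every path.

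The main example is the rolling-window dispatch of [1], which optimizes over $W$ intervals and $K$ scenarios and implements the first interval. We assume that it is feasible. Running it in simulation for each of $J$ hypothetical bid profiles gives $J$ reference policies.

Consider a block of days that starts from $s=0$, with an idle interval placed on each side. The block is *closed* for $\kappa_i$ if it obeys $\kappa_i$ and, for an ESR with SOC limits, ends at $s=0$. A policy *returns to rest daily* if each of its days is closed.

Closed blocks can be concatenated. At a junction, a rise is at most the first power of the later block, and a fall is at most the last power of the earlier one.

Fix a block length of $b\le n$ days, and let $\mathcal X_i(\kappa_i)$ be the set of closed blocks of that length. It is compact and convex and contains the idle block. The linear usage of a closed block lies in the subspace $\mathcal L_i$ of zero net SOC change. Without SOC limits, $\mathcal L_i$ is the whole space.

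**Lemma 1 (Closing a policy).** Each $g^j$ can be replaced by a policy whose consecutive $b$-day blocks are closed for $\kappa^j$. The total absolute change in power is $O(1)$ per block.

*Proof:* Appendix A.

The construction below uses the closed policies. If the reference policies return to rest daily, we take $b=1$ and leave them unchanged.

### D. A calibrated forward market

Let $\mathcal P$ be the set of weights $p=(p_{ij})\ge0$ with $\sum_jp_{ij}\le1$ for each $i$. Under $p$, ESR $i$ is dispatched at $\sum_jp_{ij}g^j_{it}$. Write $p^j$ for the weights under which every ESR follows policy $j$, and $p^{-i}$ for $p$ with the weights of ESR $i$ set to zero.

The *outcome* of block $m$ is the function

$$F^\circ_m(p)=\big(z_{1m}(p_1),\dots,z_{Nm}(p_N),\,y_m(p)\big).$$

Here $z_{im}(p_i)$ is the usage of ESR $i$ in the block, and $y_m(p)$ is the block's sum of $C_t(r_t)-C_t(d_t)$. This function is known when the block ends, and it does not depend on the bids.

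Put $G=b\max\{\bar\kappa,2\bar\kappa^2,\Lambda H\bar\kappa\}$. Let $\mathcal F$ be the set of functions $F(p)=(F_1(p_1),\dots,F_N(p_N),F_0(p))$ on $\mathcal P$, of the same dimensions, such that:

- $F(0)=0$;
- every coordinate is convex and $G$-Lipschitz for $\|\cdot\|_1$;
- the linear-usage part of $F_i$ is a linear map into $\mathcal L_i$.

Every outcome lies in $\mathcal F$. The set $\mathcal F$ is convex, and it is compact in the uniform norm by the Arzelà–Ascoli theorem. Write $\langle c,F(p)\rangle=\sum_ic_i\cdot F_i(p_i)+F_0(p)$.

Given a forecast $F\in\mathcal F$ and bids $\theta=(c,\kappa)$, the *forward market* solves

$$V(F,\theta)=\min_{p\in\mathcal P(\kappa)}\Big\{\langle c,F(p)\rangle+\tfrac1n\|p\|_2^2\Big\}.\tag{1}$$

The set $\mathcal P(\kappa)$ consists of the $p\in\mathcal P$ with $p_{ij}=0$ unless $\mathcal X_i(\kappa_i^j)\subseteq\mathcal X_i(\kappa_i)$. Let $p(F,\theta)$ be the unique minimizer. Let $V^{-i}(F,\theta)$ be the value of (1) with the added constraint $p_i=0$. It does not depend on $\theta_i$.

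Set $\ell=\ln(2nJ)$ and $R_b=\sqrt{nb\ell}$.

**Lemma 2 (Calibration for all bids).** There is a constant $A$ with the following property. For any $M\le n/b$, forecasts $F^1,\dots,F^M\in\mathcal F$ can be chosen, each from the earlier outcomes alone, so that on every path

$$\Big\|\sum_{m=1}^M\big(F^\circ_m(q_m)-F^m(q_m)\big)\Big\|_\infty\le AR_b.\tag{2}$$

The bound holds simultaneously for all $\theta,i,j$ and each of the sequences

$$q_m=p(F^m,\theta),\qquad q_m=p(F^m,\theta)^{-i},\qquad q_m=p^j.$$

*Proof:* Appendix B.

### E. Dispatch and settlement

The next lemma provides room to cancel the error in (2).

**Lemma 3 (Payback schedules).** There are usage vectors $z_i^\circ$, with linear part in $\mathcal L_i$, and a constant $\rho>0$ such that the following holds. If $z$ has linear part in $\mathcal L_i$ and $\|z-z_i^\circ\|_\infty\le\rho$, then $2z$ is the usage of a two-day block that is closed when all limits equal $\underline\kappa$.

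*Proof:* Appendix C.

Let $n'=2\lceil(AR_b+8G)/\rho\rceil$ and $M=\lfloor(n-n')/b\rfloor-17$. If $M<1$, all ESRs stay idle and are paid nothing. Otherwise, given bids $\theta$, the operator runs three phases and leaves the ESRs idle on any remaining days.

1. **Operation ($M$ blocks).** In block $m$, use the weights $p_m=p(F^m,\theta)$. The *forward usage* of ESR $i$ is $\hat z_{im}=F^m_i(p_{m,i})$.
2. **Test (17 blocks).** Each limit bounds a *load* of a block, namely its largest power, ramp, or SOC excursion of the relevant kind. For each limit, dispatch each ESR on a block in $\mathcal X_i(\kappa_i)$ that maximizes this load. Every test block is preceded and followed by an idle block.
3. **Payback ($n'$ days).** Let $e_i$ be the usage of ESR $i$ so far, minus $\sum_m\hat z_{im}$. Repeat the block of Lemma 3 for $z=z_i^\circ-e_i/n'$.

With $z_i$ its total dispatched usage, ESR $i$ is paid

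$$P_i=c_i\cdot z_i+\sum_{m=1}^M\big[V^{-i}(F^m,\theta)-V(F^m,\theta)\big]+n'\big(\Lambda\|z_i^\circ\|_1-c_i\cdot z_i^\circ\big).\tag{3}$$

The three terms are the bid cost, the VCG rents of the forward markets, and a fee for the payback days.

## III. Incentive Compatibility

### A. Truthful bidding without price taking

A *mechanism* assigns to each bid profile a policy that obeys the bid limits, together with payments that may depend on the whole path.

**Definition 1.** A mechanism is *strategy-proof* if the following holds for every path, every ESR, and all bids of the other ESRs. No bid whose dispatch obeys the ESR's true limits earns it more profit than its true bid.

The restriction to bids whose dispatch can be followed is also made in the proof of Theorem 3 of [1]. The difference is that no price or payment is held fixed here. Since the definition applies to each path, it requires no agreement about probabilities.

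### B. Strategy-proofness at a vanishing loss

**Theorem 1 (Strategy-proof dispatch).** Consider the model of Sec. II with any $J$ reference policies, and let $\ell=\ln(2nJ)$. Put $R=\sqrt{n\ell}$ if the policies return to rest daily, and $R=n^{2/3}\ell^{1/3}$ otherwise. There is a deterministic strategy-proof mechanism such that, under truthful bidding and on every path:

1. The system cost is at most that of policy $j$ plus $O(R)$, for every $j$ with $\kappa^j\le\kappa$. Both are evaluated at the true costs.
2. Every ESR has nonnegative profit.
3. Every payment satisfies
$$P_i\le\sum_t\big[C_t(r_t+x_{it})-C_t(r_t)\big]+O(R).$$

*Proof:* Appendix D.

Part 3 limits the operator's deficit. Suppose $C_t'$ is $L$-Lipschitz, and demand and flexible supply settle at $\lambda_t=C_t'(r_t)$. Each bracket is then at most $\lambda_tx_{it}+Lx_{it}^2/2$. The deficit is therefore at most $\frac L2\sum_{i,t}x_{it}^2+O(R)$, whose first term is of second order in the size of each ESR.

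Dispatch following can be secured without LOC uplifts by charging $\Lambda(1+2\bar\kappa)$ per unit of deviation in either power. This rate bounds the magnitude of every marginal cost. An ESR that can follow its dispatch then has no reason to deviate, whatever it bid.

**Corollary 1.** Let $n\ge2$, and divide the range of each bid parameter into $n$ equal steps. Each of the following benchmarks is matched, for all true parameters, by a strategy-proof mechanism whose excess cost per day is $O((\ln n/n)^{1/3})$:

1. on every path, the rolling-window dispatch run at the true parameters rounded down to the grid;
2. in expectation, the optimal policy for a given finitely supported law of the path.

The excess is $O((\ln n/n)^{1/2})$ if the dispatch in 1) returns to rest daily at every grid point, or if the optimum in 2) is taken over policies that return to rest daily.

*Proof:* Appendix E.

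### C. The loss cannot be avoided

Consider a market with $H=2$ and one generator. Its capacity is 2, its ramp-up limit is 1, and its ramp-down limit is 2. These limits are public. Its linear costs $(c_1,c_2)\in[1,3]^2$ in the two daily intervals are private.

Flexible supply costs $6\max(r,0)$. Daily demand is $(0,2h)$, where $h\in\{0,1\}$ is a fair coin, independent across days and revealed in the second interval. The forecasts give the correct scenarios and probabilities. In this market, rolling-window dispatch with $W=K=2$ is optimal and returns to rest daily (Appendix F).

**Theorem 2 (Cost of strategy-proofness).** Let this market run for $k$ periods of $n$ days, with a separate cost vector bid at the start for each period. For every strategy-proof mechanism, there are costs at which its expected system cost exceeds that of rolling-window dispatch by at least

$$\frac{k\sqrt n}{16(12+\ln n)}.$$

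*Proof:* Appendix F.

No restriction on payments or computation is used. With $k=1$, the square-root rate in Corollary 1 is optimal up to logarithmic factors. With $n=1$, the loss is at least $1/192$ per day over any horizon, so the restriction to standing bids cannot simply be dropped.

## IV. Case Studies

### A. TLMP and an ESR with no influence on LMP

A lossless battery has 1 MWh of capacity, 2 MW power limits, and no binding ramp limits. It starts empty. Its discharging cost is 1 per MWh and its charging benefit is zero. Flexible supply has constant marginal costs 2 and 10 in two one-hour intervals, and forecasts are perfect.

The battery charges 1 MWh and then discharges it. Both active powers are strictly within their limits, so the stationarity conditions in [1] make TLMP equal to the battery's bids. Its profit is zero.

If it bids a discharging cost of 7, the dispatch and LMP do not change. Its discharging TLMP becomes 7 and its profit becomes 6. This does not contradict [1], which holds that price fixed.

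### B. Payback in energy

In the market of Theorem 2, rolling-window dispatch produces one unit in the first interval when $c_1+c_2/2<3$, and none when $c_1+c_2/2>3$. This pre-ramping allows one extra unit of output if demand is high.

On a low-demand day, costs $(2,1)$ receive the dispatch $(1,0)$, while costs $(1.75,3)$ receive $(0,0)$. The first type is truthful only if the payment difference is at least 2. The second is truthful only if it is at most 1.75. No settlement does both.

Now take 100 days, of which 43 have high demand. Types that pre-ramp produce $(100,43)$ more than the others. Ordering 7 further units from them in second intervals makes the difference $(100,50)$. A payment of 300 for this difference is attractive exactly when $c_1+c_2/2<3$, so truthfulness is restored. Lemma 2 keeps the analogous correction small even when demand follows no probability law.

## V. Conclusions

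In a convex single-bus market with flexible supply and standing bids, truthful bidding can be made independent of both forecast quality and market power. The loss per day vanishes as bids stand longer. Against policies that return to rest daily, its worst-case order is $n^{-1/2}$ up to logarithmic factors.

The mechanism establishes what is attainable and is not ready for operation. It solves a fixed-point problem whose size is exponential in the number of bid parameters. Its test and payback days leave most demand to flexible supply, so its constants grow with the price cap. An efficient implementation, and the exact rate without daily returns to rest, remain open.

## VI. Appendix

### A. Proof of Lemma 1

Fix an ESR and a block, and number its intervals $1,\dots,B$ with $B=bH$. Let $g_t$ and $s_t$ be the reference powers and SOC, with index 0 for the preceding interval. Define

$$\alpha=\frac{\xi^{\rm C}\underline\kappa}{8\bar\kappa},\qquad w_t=e^{-\alpha\min(t,B-t)},\qquad a_t=1-w_t.$$

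Then $a_0=a_B=0$, $|a_t-a_{t-1}|\le2\alpha w_t$, and $w_{t-1}\le3w_t$.

Dispatch $g'_t=a_tg_t+v_t$, where $v_t\ge0$ is the pure charge or discharge that changes the SOC by $(a_t-a_{t-1})s_{t-1}$. Take $v_0=0$, and take $v_t=0$ throughout if there are no SOC limits. This rule uses no future information.

The new SOC is $a_ts_t$, which obeys the limits and ends at zero. Each component of $v_t$ is at most $2\alpha\bar\kappa w_t/\xi^{\rm C}=\underline\kappa w_t/4$. Since $a_t+w_t=1$, the power limits hold.

For the ramps,

$$g'_t-g'_{t-1}=a_t(g_t-g_{t-1})+\big[(a_t-a_{t-1})g_{t-1}+v_t-v_{t-1}\big].$$

Each component of the bracket has magnitude at most $\underline\kappa w_t/4+3\underline\kappa w_t/4=\underline\kappa w_t$. Hence the ramp limits hold, starting from $g'_0=0$. The final power $g'_B=v_B$ is below $\underline\kappa$, so an idle interval can follow.

The total change in power is $O(\sum_tw_t)=O(1)$. ∎

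### B. Proof of Lemma 2

*Stability.* Let $\Phi$ and $\Phi'$ be two objectives of the form (1) on the same feasible set, with minimizers $p$ and $p'$. Suppose $|\Phi-\Phi'|\le\delta$ everywhere. Strong convexity gives

$$\tfrac1n\|p-p'\|_2^2\le\Phi(p')-\Phi(p)\le2\delta.\tag{4}$$

In particular, $p(F,\theta)$ is continuous in $F$.

*Reduction to finitely many bids.* The inclusion $\mathcal X_i(\kappa^j_i)\subseteq\mathcal X_i(\kappa_i)$ holds exactly when each limit in $\kappa_i$ is at least the maximum of the corresponding load over $\mathcal X_i(\kappa_i^j)$. Each of at most $8N$ limits is thus compared with $J$ thresholds. There are at most $(J+1)^{8N}$ different sets $\mathcal P(\kappa)$. Choose one $\kappa$ for each.

Combine these with a grid of cost vectors whose spacing is at most $1/(8HN^2GJn^3)$. Usage has at most $4HN$ coordinates in total, each bounded in magnitude by $G$. Rounding $c$ to the grid therefore changes the objective by at most $1/(2NJn^3)$.

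By (4) and $\|\cdot\|_1\le\sqrt{NJ}\,\|\cdot\|_2$, rounding moves $p(F,\theta)$ by at most $1/n$ in $\|\cdot\|_1$, for every $F$. The left side of (2) changes by at most $2GM/n=O(1)$. It suffices to prove (2) for these $(2nJ)^{O(1)}$ bid profiles.

*Choice of forecasts.* A *check* $\tau$ consists of a coordinate, a sign, and one of the finitely many continuous maps $q_\tau:\mathcal F\to\mathcal P$ that remain in the lemma. The number $\nu$ of checks satisfies $\ln\nu=O(\ell)$.

Let $e_\tau(F,F')$ be the chosen signed coordinate of $(F'-F)(q_\tau(F))$. It is continuous in $F$, affine in $F'$, and zero when $F'=F$. Its magnitude is at most $D=2GN$.

If $\ln\nu>M$, any forecasts give total error at most $DM\le D\sqrt{M\ln\nu}$. Otherwise put

$$\eta=\frac1D\sqrt{\frac{\ln\nu}{M}},\qquad w_{\tau m}=\exp\Big(\eta\sum_{m'<m}e_\tau(F^{m'},F^\circ_{m'})\Big).$$

We use Ky Fan's inequality [21]. Let $\mathcal K$ be a nonempty compact convex subset of a normed space. Let $\varphi:\mathcal K\times\mathcal K\to\mathbb R$ be continuous in its first argument and concave in its second, with $\varphi(F,F)\le0$. Then some $F$ satisfies $\varphi(F,F')\le0$ for all $F'$.

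Apply this to $\varphi=\sum_\tau w_{\tau m}e_\tau$ on $\mathcal F$, and call the resulting point $F^m$. The choice involves no submitted bid. Since $\eta D\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$,

$$\sum_\tau w_{\tau(m+1)}\le(1+\eta^2D^2)\sum_\tau w_{\tau m}.$$

Every final weight is therefore at most $\nu e^{M\eta^2D^2}$. Taking logarithms,

$$\sum_me_\tau(F^m,F^\circ_m)\le2D\sqrt{M\ln\nu}=O(\sqrt{nb\ell}).$$

Both signs are included among the checks, so (2) follows. ∎

### C. Proof of Lemma 3

Let $a$ be the one-day schedule with constant powers $g^{\rm C}=\underline\kappa/2$ and $g^{\rm D}=\xi^{\rm C}\xi^{\rm D}\underline\kappa/2$, omitting $g^{\rm C}$ for a generator. It lies in $\mathcal L_i$. It satisfies strictly both nonnegativity and all limits equal to $\underline\kappa$.

Choose a constant $\sigma>0$ small enough that the two-day schedule $(a+\sigma\mathbf 1,\,a-\sigma\mathbf 1)$ still satisfies these inequalities strictly. Put $z_i^\circ=(a,\,a^2+\sigma^2\mathbf 1)$. Squares and roots are taken componentwise.

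For $z=(a',a'')$ near $z_i^\circ$ with $a'\in\mathcal L_i$, the vector $v=\sqrt{a''-(a')^2}$ is real and near $\sigma\mathbf 1$. The schedule $(a'+v,\,a'-v)$ has usage $2z$ and, for an ESR with SOC limits, zero net SOC change. By continuity it satisfies all the inequalities when $\rho$ is small enough. ∎

### D. Proof of Theorem 1

On any day, the system costs of two dispatches with powers at most $\bar\kappa$ differ by $O(1)$. The idle mechanism is strategy-proof and satisfies all three parts with $O(n)$ in place of $O(R)$. This settles the case $\ell>n$.

Otherwise take $b=1$ in the daily case and $b=\lceil(n/\ell)^{1/3}\rceil$ in the general case. Then $b$, $R_b$, and $n'$ are $O(R)$. In the general case, $n/b=O(R)$ as well. If $M<1$, then $n<n'+18b=O(R)$ and the idle mechanism again suffices. Assume $M\ge1$.

*Feasibility.* In the operation phase, each block is a convex combination of the idle block and members of $\mathcal X_i(\kappa_i)$. It is therefore closed for the bid limits. So is each test block.

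The linear part of $e_i$ lies in $\mathcal L_i$. The test blocks add at most $8G$ to each usage coordinate, so Lemma 2 gives

$$\|e_i\|_\infty\le AR_b+8G\le\rho n'.$$

Lemma 3 applies, and all blocks can be concatenated. No phase uses future information. For **every** bid profile and path, the total usage is exactly

$$z_i=\sum_m\hat z_{im}+n'z_i^\circ.\tag{5}$$

*Strategy-proofness.* Fix the path, which fixes every $F^m$. Let $\theta=(c,\kappa)$ consist of the true bid of ESR $i$ and arbitrary bids of the others. Let $\theta'$ differ only in that ESR $i$ bids $(c_i',\kappa_i')$. Put $p'_m=p(F^m,\theta')$.

Subtract the true cost $c_i\cdot z_i$ from (3) and substitute (5). The profit of ESR $i$ is

$$\sum_m\Big[V^{-i}(F^m,\theta)-\langle c,F^m(p_m')\rangle-\tfrac1n\|p_m'\|_2^2\Big]+n'\big(\Lambda\|z_i^\circ\|_1-c_i\cdot z_i^\circ\big).\tag{6}$$

Its bid enters (6) only through the weights $p'_m$.

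Suppose its dispatch obeys its true limits. Each test block starts at $s=0$ and lies between idle blocks, so its loads are within $\kappa_i$. These blocks maximize the loads over $\mathcal X_i(\kappa_i')$. Hence $\mathcal X_i(\kappa_i')\subseteq\mathcal X_i(\kappa_i)$, and so $p_m'\in\mathcal P(\kappa)$.

By (1), each bracket in (6) is at most $V^{-i}(F^m,\theta)-V(F^m,\theta)$. The true bid attains this bound for every $m$.

*Part 1.* Suppose $\kappa^j\le\kappa$. Then $p^j\in\mathcal P(\kappa)$. Applying (2), then (1), and then (2) again,

$$\begin{aligned}\sum_m\langle c,F_m^\circ(p_m)\rangle&\le\sum_m\langle c,F^m(p_m)\rangle+O(R)\\&\le\sum_m\langle c,F^m(p^j)\rangle+\frac{MN}{n}+O(R)\\&\le\sum_m\langle c,F_m^\circ(p^j)\rangle+O(R).\end{aligned}$$

This compares the operation phase with the closed version of policy $j$. In the general case, Lemma 1 adds $O(n/b)=O(R)$ when we pass to the original policy. The other days number at most $n'+18b$ and add $O(R)$.

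*Part 2.* The last two terms of (3) are nonnegative, because $V^{-i}\ge V$ and $\|c_i\|_\infty\le\Lambda$.

*Part 3.* The weights $p_m^{-i}$ are feasible for $V^{-i}$, and $\|p_m^{-i}\|_2\le\|p_m\|_2$. The sum of rents in (3) is therefore at most

$$\sum_m\big[\langle c,F^m(p_m^{-i})\rangle-\langle c,F^m(p_m)\rangle\big].$$

By (2), replacing $F^m$ with $F_m^\circ$ changes this sum by $O(R)$. After the replacement, it equals the sum of $C_t(r_t+x_{it})-C_t(r_t)$ over the operation phase, minus the cost of ESR $i$ in that phase.

That cost cancels against the corresponding part of the first term of (3). The other days and the payback fee contribute $O(R)$. ∎

### E. Proof of Corollary 1

The grid has $J=(n+1)^{O(1)}$ profiles, so $\ell=O(\ln n)$. For 1), apply Theorem 1 to the rolling-window dispatches at these profiles.

For 2), use an optimal policy for each grid profile. If the observed path leaves the support of the law, continue the schedule of any supported path that agrees with the earlier observations. This preserves feasibility and daily closure, since the limits do not depend on the path.

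Let $(c',\kappa')$ be $(c,\kappa)$ rounded down. Then $\kappa'\ge(1-\delta)\kappa$ with $\delta=\min\{1,\bar\kappa/(n\underline\kappa)\}$. Multiplying a policy for $\kappa$ by $1-\delta$ gives a policy for $\kappa'$ and preserves daily closure.

This scaling changes the total cost by $O(1)$, and so does replacing $c$ by $c'$. The policy for $(c',\kappa')$ is therefore within $O(1)$ of optimal for $(c,\kappa)$. Take expectations in Theorem 1 and divide by $n$. ∎

### F. Proof of Theorem 2

*Cost of departing from the optimum.* Consider one day with outputs $g=(g_1,g_2)$. Put

$$a=\min(g_1,1),\qquad v=6-c_2,\qquad u=c_1-v/2,$$

$$\delta=(g_1-a)+|g_2-h(1+a)|.$$

The limits imply $g_2\le1+a$. Since $c_1,c_2,v\ge1$, the day's system cost is at least

$$h(12-v)+(c_1-hv)a+\delta,$$

with equality when $\delta=0$. The variable $a$ is chosen before $h$ is revealed. The expected cost is thus at least $(12-v)/2+\mathbb E[ua+\delta]$.

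Let $a^*=\mathbf 1\{u<0\}$. The schedule $g^*=(a^*,h(1+a^*))$ is closed and attains the minimum of this bound. Rolling-window dispatch produces it, apart from cost-neutral ties at $u=0$. Its first window solves the problem above, and its second window can always plan zero output for the following interval.

The expected excess cost of the day is at least $\mathbb E[\,|u||a-a^*|+\delta\,]$. Also $\|g-g^*\|_1\le2|a-a^*|+\delta$ and $|u|\le3/2$.

For period $q$, let $z_q,z_q^*\in\mathbb R^2$ be the total outputs of the mechanism and of $g^*$. Let $L_q$ be the expected excess cost and $u_q$ the value of $u$. Summing over the period,

$$L_q\ge\tfrac12|u_q|\,\mathbb E\|z_q-z_q^*\|_1.\tag{7}$$

*What truthfulness requires.* Fix the path and the costs of the other periods. Truthful profit is the maximum over bids of functions affine in the period's cost vector $c$. It is therefore convex and Lipschitz in $c$, with subgradient $-z_q(c)$.

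Let $\Gamma$ be the boundary of $[1,3]^2$, traversed counterclockwise. Integrating along its four sides gives

$$\oint_\Gamma z_q\cdot dc=0.$$

If the period has $S$ high-demand days, then $z_q^*=(0,S)+a^*(c)\,(n,S)$. The arc on which $a^*=1$ runs from $(1.5,3)$ to $(2.5,1)$. Hence

$$\oint_\Gamma z_q^*\cdot dc=n-2S.$$

The variable $n-2S$ has second moment $n$ and fourth moment at most $3n^2$. Hölder's inequality gives $\mathbb E|n-2S|\ge\sqrt{n/3}\ge\sqrt n/2$.

Let $\Delta_q(c)$ be the expected magnitude of the component of $z_q-z_q^*$ tangent to $\Gamma$. It is measurable, since that component of $-z_q$ agrees almost everywhere with a derivative of the convex profit. With respect to arc length,

$$\int_\Gamma\Delta_q\ge\frac{\sqrt n}{2}.$$

*Choice of costs.* Let $\epsilon=1/(32\sqrt n)$, and let $\Gamma'$ be the part of $\Gamma$ where $|u|\ge\epsilon$. The omitted part has length $4\epsilon$, and $\Delta_q\le2n$. Therefore $\int_{\Gamma'}\Delta_q\ge\sqrt n/4$.

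On the vertical sides $|u|\ge1/2$. On the horizontal sides $u$ changes at unit rate. Thus

$$Z:=\int_{\Gamma'}\frac1{|u|}\le8+4\ln(48\sqrt n)\le24+2\ln n.$$

Draw the $k$ cost vectors independently from the density $1/(Z|u|)$ on $\Gamma'$. For each $q$, conditionally on the other vectors, the mean of $|u_q|\Delta_q/2$ is

$$\frac1{2Z}\int_{\Gamma'}\Delta_q\ge\frac{\sqrt n}{8Z}.$$

By (7), some choice of costs has

$$\sum_{q=1}^kL_q\ge\frac{k\sqrt n}{8Z}\ge\frac{k\sqrt n}{16(12+\ln n)}.\qquad∎$$
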